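\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\def\bR{\mathbf R}
\def\bC{\mathbf C}
\def\bT{\mathbf T}
\def\bE{\mathbf E}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\cI{\mathcal I}
\def\cM{\mathcal M}
\def\cO{\mathcal O}
\def\sS{\mathsf S}
\def\sI{\mathsf I}
\def\eps{\varepsilon}
\def\SU{\mathrm{SU}}
\def\su{\mathfrak{su}}
\def\Tr{\operatorname{Tr}}
\def\Per{\operatorname{Per}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\begin{document}

\title{Free entropy and the isoperimetric problem on $\SU(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hiai, Petz and Ueda obtained inequalities for free entropy on the circle as
limits of classical inequalities on $\SU(n)$. We go in the opposite
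direction. Let $\Theta(s)$ be the infimum of the free Fisher information over
measures on $\bT$ with free entropy at most $-s$. For every $s$ above an
absolute constant, we prove that the least ratio of perimeter to measure among
all subsets of $\SU(n)$ of Haar measure $e^{-sn^2}$ is asymptotic to
$n^{3/2}\sqrt{\Theta(s)}$. For small $s$ we prove the same formula up to a
factor $1+O(s^{1/7})$. For the other values of $s$ we obtain it only as an
upper bound. We also show that the Gaussian isoperimetric inequality with the
spectral gap as its constant holds asymptotically for sets of measure
$e^{-o(n^2)}$, and fails at measure $e^{-sn^2}$ for every small $s>0$.
\end{abstract}

\maketitle

\section*{Introduction}

Since the work of Gromov and Milman \cite{GM}, the standard way to estimate the
boundary of a subset of $\SU(n)$ has been through the Ricci curvature, which
equals $n/2$ for the Hilbert--Schmidt metric. Curvature gives concentration of
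measure, the logarithmic Sobolev inequality (LSI) and the transportation cost
inequality (TCI) with constants of the right order \cite{BE,BL,Le}. It does not
determine the isoperimetric profile $\cI_n(v)$, the least perimeter of a set of
Haar measure $v$, and the symmetrizations that solve this problem on the sphere
are not available. More is known at the two extremes. For fixed $n$ and
$v\to0$ the minimizers are nearly round balls \cite{MJ}. As $n\to\infty$ the
rescaled groups converge to a Gaussian pyramid, by a recent theorem of
Cacciatori, Shioya, Ursino and Yokota \cite{CSUY}; this mode of convergence
concerns sets whose measure stays bounded below. Hypercontractive estimates for
smaller sets, with unspecified constants, were developed in \cite{EKLM}. The
sets that occur in large deviations and in free probability lie between the
extremes. They have measure $e^{-sn^2}$, like an operator norm ball whose radius
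does not depend on $n$.

On this scale the entropy and the Fisher information of a conjugation invariant
random matrix turn into Voiculescu's free entropy $\Sigma(\mu)$ and free Fisher
information $F(\mu)$ of its limiting eigenvalue distribution $\mu$. Following
Biane's treatment of the real line \cite{Bi}, Hiai, Petz and Ueda \cite{HPU}
used this to derive a free LSI and a free TCI on the circle $\bT$ from the
curvature of $\SU(n)$, and they asked whether the constant in their LSI is
optimal. Their method tests a classical inequality on invariant measures only.
One would like to know whether anything is lost in this way, that is, whether
the optimal free inequality determines the optimal classical one for arbitrary
sets and measures.

Our first main result answers this question when $s$ is large. Put
$$
\Theta(s):=\inf\{F(\mu):\mu\in\cM(\bT),\ -\Sigma(\mu)\ge s\}.
$$
In \S4 we prove that there is an absolute constant $s_1$ such that
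\begin{equation*}\tag{A}
\lim_{n\to\infty}\frac{\cI_n(e^{-sn^2})}{n^{3/2}e^{-sn^2}}=\sqrt{\Theta(s)}
\qquad\text{for every $s\ge s_1$.}
\end{equation*}
In this range a variational problem for measures on the circle thus gives the
asymptotic solution of the isoperimetric problem on $\SU(n)$, and conjugation
invariant sets are asymptotically optimal. We deduce (A) from a sharp LSI. If
$S$ and $I$ denote entropy and Fisher information relative to Haar measure,
then for every $\rho$ above an absolute constant
\begin{equation*}\tag{B}
\lim_{n\to\infty}\frac1{n^2}\sup_{\nu\in\cM(\SU(n))}
\Bigl(S(\nu)-\frac{I(\nu)}{2\rho n}\Bigr)
=\sup_{\mu\in\cM(\bT)}\Bigl(-\Sigma(\mu)-\frac{F(\mu)}{2\rho}\Bigr).
\end{equation*}
Up to sign and explicit terms, the supremum on the left is Perelman's
$\mu$-functional \cite{Pe} of $\SU(n)$.

The proof of (B) starts from the observation that a maximizer satisfies an LSI
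of its own. This confines it to a small operator norm ball. There we compare it
with a log-concave matrix model built from a solution of the free
Euler--Lagrange equation, which is constructed in \S3. The improved Gaussian
LSI of Fathi, Indrei and Ledoux \cite{FIL} then shows that the two measures are
at relative entropy $o(n^2)$.

Our second main result concerns the other end of the scale. In \S5 we prove,
with $\cG$ the Gaussian isoperimetric function and $C$ an absolute constant,
\begin{equation*}\tag{C}
\cI_n(v)\ge\Bigl(1-C\Bigl(\frac1n+\frac{\log(1/v)}{n^2}\Bigr)^{1/7}\Bigr)
\sqrt n\,\cG(v)\qquad\text{for $0<v\le\tfrac12$.}
\end{equation*}
The curvature $n/2$ is here replaced by the spectral gap, which is asymptotic
to $n$, for all sets of measure $e^{-o(n^2)}$. It follows that (A) holds up to
a factor $1+O(s^{1/7})$ as $s\to0$. The proof reveals a unitary matrix one
column at a time, as in the martingale methods of \cite{LY,Bo,BM}. Two further
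ideas are needed to reach the sharp constant. We differentiate the condition
$Ue=x$ in $e$ as well as in $x$, and we control the correlation between the two
derivatives by occasionally revealing the column responsible for it.

Consequences are collected in \S6. The range $e^{-o(n^2)}$ cannot be enlarged.
The LSI constant of $\SU(n)$ is not asymptotic to its spectral gap, and the
constant conjectured by Popescu \cite{Po} for the free LSI on $\bT$ is not
valid. On the other hand, for tuples of unitaries whose free entropy is close to
zero, the constant in the free TCI of Hiai and Ueda \cite{HU} can asymptotically
be halved, and this is optimal. We do not compute $s_1$, and we do not know
whether (A) holds exactly for $s<s_1$.

\section{Preliminaries}

This section fixes the notation and states the known results that we use.

\subsection{Notations}
We write $\cM(\mathcal X)$ for the Borel probability measures on $\mathcal X$.
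Vectors and matrices carry the real inner products $\Re x^*y$ and
$\Re\Tr X^*Y$, with norms $|\cdot|$. The operator norm is $\|\cdot\|$, and
$X^0:=X-n^{-1}\Tr X$ is the traceless part of $X$. A $c$-Lipschitz scalar
function acts on normal matrices as a $c$-Lipschitz map for $|\cdot|$, and
$X\mapsto\Tr\phi(X)$ is convex on self-adjoint matrices when $\phi$ is convex.
The letter $C$ denotes absolute constants.

Compact manifolds carry their normalized volume, and $|A|$ is the measure of a
set $A$. On $\SU(n)$ this is the Haar measure $dU$. For $d\nu'=h\,d\nu$ let
$$
S(\nu',\nu):=\int h\log h\,d\nu,\qquad
I(\nu',\nu):=4\int|\nabla\sqrt h|^2\,d\nu.
$$
The second argument is omitted when it is the normalized volume. We say that
$\nu$ satisfies $\mathrm{LSI}(\kappa)$ if $S(\cdot,\nu)\le I(\cdot,\nu)/2\kappa$.
This holds for Haar measure with $\kappa=n/2$, and for a probability measure
$e^{-\Psi}dx$ on a Euclidean space when $\operatorname{Hess}\Psi\ge\kappa$
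\cite{BE}. It implies the Poincar\'e inequality
$\kappa\operatorname{Var}_\nu\phi\le\int|\nabla\phi|^2d\nu$ and, for
$1$-Lipschitz $\phi$ with $\int\phi\,d\nu=0$,
\begin{equation}\label{herbst}
\nu(\phi\ge t)\le e^{-\kappa t^2/2}\quad(t\ge0),\qquad
\Bigl|\int\phi\,d\nu'\Bigr|\le\sqrt{2S(\nu',\nu)/\kappa};
\end{equation}
see \cite{Le}. The second bound extends to vector-valued $\phi$ by taking inner
products with unit vectors.

\subsection{Free entropy and free Fisher information on $\bT$}
For $\mu\in\cM(\bT)$,
$$
\Sigma(\mu):=\iint\log|\zeta-\eta|\,d\mu(\zeta)\,d\mu(\eta)
=-\sum_{k\ge1}\frac{|\hat\mu(k)|^2}k.
$$
If $\mu$ has a density $p\in L^3(d\theta/2\pi)$, then
$F(\mu):=\int(Hp)^2d\mu$, where
$Hp(\theta)=\mathrm{p.v.}\int\cot\frac{\theta-t}2\,d\mu(t)$. Otherwise
$F(\mu):=\infty$; see \cite{V,HPU}. Both $\Sigma$ and $F$ are continuous
functions of $p\in L^3$. For $\rho>0$ we put
$$
D(\rho):=\sup_{F(\mu)<\infty}\Bigl(-\Sigma(\mu)-\frac{F(\mu)}{2\rho}\Bigr),
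\qquad
D_n(\rho):=\sup_{I(\nu)<\infty}\Bigl(S(\nu)-\frac{I(\nu)}{2\rho n}\Bigr),
$$
where $\mu\in\cM(\bT)$ and $\nu\in\cM(\SU(n))$.

\subsection{Special unitary random matrices}
Let $\mu_U$ be the empirical distribution of the eigenvalues $e^{i\theta_j}$ of
$U$. Under Haar measure $(\theta_1,\dots,\theta_{n-1})$ has the Weyl density
\begin{equation}\label{weyl}
\frac1{n!\,(2\pi)^{n-1}}\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^2,
\qquad\theta_n=-\theta_1-\dots-\theta_{n-1}.
\end{equation}
For $T(U)=\sum_jQ(\theta_j)$ with $Q$ smooth, the radial forms of the gradient
and of the Laplacian give
\begin{equation}\label{radial}
\begin{aligned}
|\nabla T|^2&=\sum_jQ'(\theta_j)^2-\frac1n\Bigl(\sum_jQ'(\theta_j)\Bigr)^2,\\
\Delta T&=\sum_{j,k}\frac{Q'(\theta_j)-Q'(\theta_k)}2
\cot\frac{\theta_j-\theta_k}2-\frac1n\sum_jQ''(\theta_j),
\end{aligned}
\end{equation}
the diagonal terms being $Q''(\theta_j)$.

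\begin{thm}[Hiai, Petz and Ueda {\cite[Theorem 1.2, Proposition 6.1]{HPU}}]
\label{T-HPU}
Under Haar measure, $\mu_U$ satisfies the large deviation principle with speed
$n^2$ and rate function $-\Sigma$. Let $\mu\in\cM(\bT)$ have a smooth density,
let $Q_\mu=2\int\log|\cdot-\eta|\,d\mu(\eta)$, and let $\nu_n$ have density
$f_n$ proportional to $\exp(-n\Tr Q_\mu(U))$. Then $\mu_U\to\mu$ in
$\nu_n$-probability, $n^{-2}S(\nu_n)\to-\Sigma(\mu)$ and
$n^{-3}I(\nu_n)\to F(\mu)$.
\end{thm}

Since $n^{-2}\log f_n+\int Q_\mu\,d\mu_U$ is constant, it follows that
$n^{-2}\log f_n\to-\Sigma(\mu)$ in $\nu_n$-probability.

\subsection{Isoperimetry and the heat semigroup}
Let $M$ be a closed connected manifold with nonnegative Ricci curvature. The
perimeter $\Per(A)$ is the infimum of $\liminf\int|\nabla f_j|$ over smooth
$f_j:M\to[0,1]$ converging to $1_A$ in $L^1$. The profile
$\cI(v):=\inf\{\Per(A):|A|=v\}$ is concave \cite{BP,Mi}, so that
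\begin{equation}\label{cheeger}
\cI(v)/v=\inf\{\Per(A)/|A|:0<|A|\le v\}.
\end{equation}
Let $\Phi$ be the standard normal distribution function and
$\cG:=\Phi'\circ\Phi^{-1}$. Recall that $\cG(v)\sim v\sqrt{2\log(1/v)}$ as
$v\to0$. If $0<|A|<1$ and $f=e^{t\Delta}1_A$, then
\begin{equation}\label{heat}
\int|\nabla f|\le\Per(A),\qquad
\int\cG(f)\le\sqrt{2t}\,\Per(A),\qquad
t|\nabla\log f|^2\le\log\frac1f.
\end{equation}
The first two bounds are in \cite{BL} and the third is Hamilton's estimate
\cite{Ha}. If the Ricci curvature is at least $\kappa>0$, then Bobkov's
inequality
\begin{equation}\label{bobkov}
\cG\Bigl(\int f\Bigr)\le\int\sqrt{\cG(f)^2+\kappa^{-1}|\nabla f|^2}
\end{equation}
holds for smooth $f:M\to[0,1]$, by Bakry and Ledoux \cite{BL}.

\subsection{Two theorems on Gaussian measure}
Let $\gamma$ be the standard Gaussian measure on a Euclidean space.

\begin{thm}[Caffarelli \cite{Ca}; see \cite{CP} for this form]\label{T-Ca}
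If $e^{-\Psi_0}dx$ and $e^{-\Psi_1}dx$ are probability measures with
$\operatorname{Hess}\Psi_0\le a$ and $\operatorname{Hess}\Psi_1\ge b>0$, then
the Brenier map from the first to the second is $\sqrt{a/b}$-Lipschitz.
\end{thm}

\begin{thm}[Fathi, Indrei and Ledoux {\cite[Theorem 1]{FIL}}]\label{T-FIL}
If $\alpha$ has mean $m$ and
$\operatorname{Var}_\alpha\phi\le3\int|\nabla\phi|^2d\alpha$ for all $\phi$, then
$S(\alpha,\gamma)\le0.34\,I(\alpha,\gamma)+\frac12|m|^2$.
\end{thm}

In \cite{FIL} the measure is centered with spectral gap $\lambda$, and the
constant is $(1-\lambda+\lambda\log\lambda)/(2(1-\lambda)^2)$. We have taken
$\lambda=1/3$ and used that centering lowers $S$ by $|m|^2/2$ and $I$ by
$|m|^2$.

\section{From densities to sets and back}

For sets of small measure, the ratio of perimeter to measure plays the role of
$\sqrt I$, and $\log(1/|A|)$ that of $S$. The next two lemmas make this precise
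on a manifold as in \S1.4.

\begin{lemma}\label{L-up}
If $\nu$ has a smooth positive density $f$ and $0<v<1$, then
$$
\frac{\cI(v)}v\int\Bigl(1-\frac1{vf}\Bigr)_+d\nu\le\sqrt{I(\nu)}.
$$
\end{lemma}

\begin{proof}
For $t\ge1/v$ we have $|\{f>t\}|\le v$. By the coarea formula and
\eqref{cheeger},
$$
\sqrt{I(\nu)}\ge\int|\nabla f|\ge\int_{1/v}^\infty\Per(\{f>t\})\,dt
\ge\frac{\cI(v)}v\int\Bigl(f-\frac1v\Bigr)_+.\qedhere
$$
\end{proof}

\begin{lemma}\label{L-down}
For every $\eta>0$ there is $C_\eta$, independent of the manifold, such that for
each $A$ with $0<|A|<1$ some probability measure $\nu$ satisfies
$$
S(\nu)\ge\log\frac1{|A|}-C_\eta,\qquad
\sqrt{I(\nu)}\le(1+\eta)\frac{\Per(A)}{|A|}.
$$
\end{lemma}

\begin{proof}
Let $v=|A|$ and $h=\Per(A)/v$, which we may assume finite. Fix
$\delta\in(0,1)$ and a large $R$, and put $t=R/h^2$, $f=e^{t\Delta}1_A$ and
$\ell=\log(1/f)$. By \eqref{heat}, $\int\cG(f)\le v\sqrt{2R}$. If $R$ is large in
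terms of $\delta$, then $\cG(f)\ge(1+\delta)\sqrt{2R}\,f$ wherever
$\ell\ge(1+4\delta)R$. Hence the integral of $f$ over
$\{\ell<(1+4\delta)R\}$ is at least $v\delta/2$.

Let $\phi$ equal $1$ up to $(1+4\delta)R$, vanish from $(1+5\delta)R$ on, and be
affine in between. Put $\psi=\phi(\ell)\sqrt f$, and let $\nu$ have density
proportional to $\psi^2$. On the support of $\psi$, \eqref{heat} gives
$|\nabla\ell|\le h\sqrt{1+5\delta}$. Therefore
$$
\sqrt{I(\nu)}=\frac{2\|\nabla\psi\|_2}{\|\psi\|_2}
\le h\sqrt{1+5\delta}\,\Bigl(1+\frac2{\delta R}\sqrt{\frac2\delta}\Bigr).
$$
This support has measure at most $ve^{6R}$, so $S(\nu)\ge\log(1/v)-6R$. Choose
first $\delta$ and then $R$.
\end{proof}

Random matrix approximation now gives one half of (A) and (B), for all values of
the parameters.

\begin{prop}\label{P-easy}
For every $\rho>0$ one has $\liminf n^{-2}D_n(\rho)\ge D(\rho)$. If
$n^{-2}\log(1/v_n)\to s\in(0,\infty)$, then
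$\limsup n^{-3/2}\cI_n(v_n)/v_n\le\sqrt{\Theta(s)}$.
\end{prop}

\begin{proof}
Smooth densities are dense among those in $L^3$, so the first assertion follows
from Theorem \ref{T-HPU}. For the second, let $F(\mu)<\infty$ and
$-\Sigma(\mu)\ge s$. Take a bounded $\phi$ with $\int\phi\,d\mu=0$ which is not
$\mu$-a.e.\ zero. By strict convexity, $-\Sigma$ exceeds $s$ at one of the two
measures $(1\pm t\phi)\mu$, for every small $t>0$. After smoothing we may
therefore assume that $\mu$ has a smooth density and $-\Sigma(\mu)>s$, at the
price of an arbitrarily small change in $F(\mu)$. With $\nu_n$ and $f_n$ as in
Theorem \ref{T-HPU}, $v_nf_n\to\infty$ in $\nu_n$-probability. Apply Lemma
\ref{L-up}.
\end{proof}

The sets used in this proof are level sets of $\Tr Q_\mu(U)$, so they are
conjugation invariant.

\section{The extremal measure on $\bT$}

In this section and the next, $\eps:=\rho^{-1/2}$ is assumed smaller than a
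suitable absolute constant. We identify a measure on $[-100,100]$ with its image
on $\bT$ under $x\mapsto e^{i\eps x}$, and $\Sigma$, $F$ always refer to that
image. Let $d_2(\mu,\mu')$ be the $L^2(0,1)$ distance between the quantile
functions of two such measures. For a function $V$ on $[-100,100]$ put
$$
E_V(\mu):=\int V\,d\mu-\Sigma(\mu),\qquad
K_V(x,y):=\frac{V'(x)-V'(y)}{x-y}\,k(x-y)-1,
$$
where $k(z):=\frac{\eps z}2\cot\frac{\eps z}2$.

Property (iii) below is the Euler--Lagrange equation for $D(\rho)$. It will be
important that it holds on the whole interval, and not just on the support of the
measure. We solve it by a contraction in a space of power series, a device
familiar from free transport \cite{GS}.

\begin{prop}\label{P-EL}
For all $\rho$ above an absolute constant there are an even analytic function $V$
on $[-100,100]$ and an even probability measure $\mu_\rho$ on $[-8,8]$ with
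bounded density such that the following hold. Here $K=K_V$, and
$\mu\in\cM([-100,100])$ is arbitrary.
\begin{itemize}
\item[(i)] $|V''-1|\le\eps$ and
$\bigl|\iint K\,d(\mu-\mu_\rho)^{\otimes2}\bigr|\le\eps\,d_2(\mu,\mu_\rho)^2$.
\item[(ii)] $E_V(\mu)\ge E_V(\mu_\rho)+\frac14d_2(\mu,\mu_\rho)^2$.
\item[(iii)] $V(x)-\frac12V'(x)^2+2\int K(x,y)\,d\mu_\rho(y)$ is constant on
$[-100,100]$.
\item[(iv)] $\iint(1+K)\,d\mu_\rho^{\otimes2}=\int V'^2\,d\mu_\rho=F(\mu_\rho)/\rho$.
\item[(v)] $-\Sigma(\mu_\rho)$ is continuous in $\rho$ and tends to $\infty$
with $\rho$.
\end{itemize}
\end{prop}

\begin{proof}
For real power series we use the submultiplicative norm
$$
\Bigl\|\sum a_{ij}x^iy^j\Bigr\|_*:=\sum|a_{ij}|\,400^i\,200^j.
$$
Let $w(x)$ be odd with $\|w\|_*\le1/2$, and put $V(x)=x^2/2+\int_0^xw$. On
$[-100,100]$ both $|w|$ and $|w'|$ are at most $\|w\|_*$, so $V''\ge1/2$.

The function $-\log\sin$ is convex on $(0,\pi)$. Hence $-\Sigma$ is a convex
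function of the quantile function $q$, and so is $E_V-\frac14\int_0^1q^2$. It
follows that the lower semicontinuous functional $E_V$ has a unique minimizer
$\mu_w$, which is even and satisfies (ii). Adding the inequalities (ii) for two
series $w_1,w_2$ gives
\begin{equation}\label{lipmu}
d_2(\mu_{w_1},\mu_{w_2})\le2\|w_1-w_2\|_*.
\end{equation}

Expanding monomials shows that $(w(x)-w(y))/(x-y)$ has norm at most
$\|w\|_*/200$. Also $\|k(x-y)-1\|_*=O(\eps^2)\le\eps/2$. Writing $K_w$ for $K_V$,
we get
\begin{equation}\label{lipK}
\|K_w\|_*\le\frac{\|w\|_*}{100}+\frac\eps2,\qquad
\|K_{w_1}-K_{w_2}\|_*\le\frac{\|w_1-w_2\|_*}{100}.
\end{equation}
Furthermore,
\begin{equation}\label{mom}
\Bigl|\int y^j\,d(\mu-\mu')(y)\Bigr|\le j\,100^{j-1}d_2(\mu,\mu')
\le200^j\,d_2(\mu,\mu').
\end{equation}
By \eqref{lipmu}--\eqref{mom}, the even series
$$
R(w):=-\tfrac12w^2+2\int K_w(\cdot,y)\,d\mu_w(y)
$$
is a $5$-Lipschitz function of $w$, and $\|R(0)\|_*\le\eps$. The linear map
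$\mathcal L:\sum r_jx^j\mapsto\sum_{j\ge2}\frac j{j-1}r_jx^{j-1}$ from even to
odd series has norm at most $1/200$. Thus $\mathcal L\circ R$ is a contraction
of the ball $\|w\|_*\le1/2$, and its fixed point satisfies $\|w\|_*\le\eps$ and
$\|K_w\|_*\le\eps$. We take this $w$ and $\mu_\rho:=\mu_w$. Then (i) follows
from \eqref{mom}. The fixed point equation says that $xw-\int_0^xw-R(w)$ is
constant, which is (iii).

Next we locate the support. The variational equation for $\mu_\rho$ reads
$$
V(x)-2\int\log\frac{|e^{i\eps x}-e^{i\eps y}|}\eps\,d\mu_\rho(y)
=2\bigl(E_V(\mu_\rho)+\log\eps\bigr)-\int V\,d\mu_\rho
$$
for $\mu_\rho$-a.e.\ $x$. Comparison with the uniform measure on $[-1,1]$ gives
$E_V(\mu_\rho)+\log\eps\le2$. Since $V(x)\ge x^2/4$, we obtain
$x^2/4\le4+2\log200$, and so $|x|\le8$.

We may therefore differentiate $E_V$ along $x\mapsto x+t\phi(x)$ for any smooth
$\phi$. This gives
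\begin{equation}\label{SD}
\int V'\phi\,d\mu_\rho
=\iint\frac{\phi(x)-\phi(y)}{x-y}\,k(x-y)\,d\mu_\rho(x)\,d\mu_\rho(y).
\end{equation}
For $\phi(x)=(z-x)^{-1}$ it shows that $G(z)=\int(z-x)^{-1}d\mu_\rho(x)$
satisfies $G(z)^2=\int b(x)(z-x)^{-1}d\mu_\rho(x)$ with a smooth $b$. Hence
$|G|^2\le\|b\|_\infty|G|+\|b'\|_\infty$ when $|\Re z|\le100$. So $G$ is bounded
there and $\mu_\rho$ has a bounded density. Now \eqref{SD} means that
$V'(x)=\eps Hp(\eps x)$ for $\mu_\rho$-a.e.\ $x$, where $p$ is the density on
$\bT$. This and the choice $\phi=V'$ give (iv).

Finally, a small change of $\eps$ changes $E_V$ by a uniformly small amount. By
(ii), $\mu_w$ is continuous in $\eps$, and hence so is the fixed point.
Therefore $-\Sigma(\mu_\rho)=\min E_V-\int V\,d\mu_\rho$ is continuous. It is at
least $\log(1/(16\eps))$, which proves (v).
\end{proof}

\section{Sharp LSI and isoperimetry for small sets}

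We come to the first main result.

\begin{thm}\label{T-LSI}
There is an absolute constant $\rho_1$ such that, for every $\rho\ge\rho_1$,
$$
\lim_{n\to\infty}\frac{D_n(\rho)}{n^2}=D(\rho)
=-\Sigma(\mu_\rho)-\frac{F(\mu_\rho)}{2\rho}.
$$
\end{thm}

\begin{thm}\label{T-iso}
There is an absolute constant $s_1$ such that, whenever
$n^{-2}\log(1/v_n)\to s\in[s_1,\infty)$,
$$
\lim_{n\to\infty}\frac{\cI_n(v_n)}{n^{3/2}v_n}=\sqrt{\Theta(s)}.
$$
\end{thm}

Three lemmas are needed. We fix $\rho$, let $n$ be large, and allow the symbols
$o$ and $O$ to depend on $\rho$. Put $\kappa:=\rho n$ and
$J(\nu):=S(\nu)-I(\nu)/2\kappa$. Suppose that $g$ is smooth near the support of
$\nu$, and that the density of $\nu$ has a Lipschitz square root. Integration by
parts gives the ground state identity
\begin{equation}\label{ground}
J(\nu)=S(\nu,e^gdU)-\frac{I(\nu,e^gdU)}{2\kappa}+\int\cH g\,d\nu,\qquad
\cH g:=g+\frac{\Delta g}\kappa+\frac{|\nabla g|^2}{2\kappa}.
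\end{equation}
Let $\mathfrak h$ be the space of traceless self-adjoint matrices and
$$
\cO:=\{e^{i\eps X}:X\in\mathfrak h,\ \|X\|<100\}.
$$
On this open subset of $\SU(n)$ we use the coordinates $X$ and $Y:=\sqrt n\,X$.

\begin{lemma}\label{L-loc}
There are a maximizer $\nu$ of $J$, a number $|\vartheta|\le32\eps$ and a convex
decomposition $\nu=(1-q)\tilde\nu+q\nu'$ with $q\le2e^{-n}$ such that
\begin{itemize}
\item[(i)] $\nu$ satisfies $\mathrm{LSI}(\kappa)$;
\item[(ii)] $\int\Im(e^{i\vartheta}U)\,d\nu(U)=0$;
\item[(iii)] $\tilde\nu$ is compactly supported in $\cO$, its density has a
Lipschitz square root, and $J(\tilde\nu)\ge D_n(\rho)-o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
By a theorem of Rothaus \cite{R1}, $J$ has a maximizer $\nu=e^gdU$ with $g$
smooth. In \eqref{ground} with this $g$, the first two terms vanish to second
order at $\nu$. Hence $\cH g$ is constant, equal to $D_n(\rho)$. The inequality
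$J\le D_n(\rho)$ is then exactly (i). All translates of $\nu$ are maximizers as
well.

Let $\bar U=\int U\,d\nu$. For unit vectors $a,b$ the function
$\langle Ua,b\rangle$ is $1$-Lipschitz. The unit sphere of $\bC^n$ has a
$\frac14$-net with at most $9^{2n}$ points, so \eqref{herbst} gives
$$
\nu\bigl(\|U-\bar U\|>10\eps\bigr)\le9^{4n}e^{-25n/2}\le e^{-n}.
$$
In particular the singular values of $\bar U$ are within $10\eps$ of $1$. Let $W$
be the unitary factor in the polar decomposition $\bar U=WP$, $P\ge0$. On the set
where $\|U-\bar U\|\le10\eps$ we can write $W^*U=e^{iZ}$ with $\|Z\|\le32\eps$.

On this set $\Tr Z$ takes at most $n$ values, since it is fixed modulo $2\pi$. One
value $n\vartheta$ is taken on a subset $B$ with $\nu(B)\ge1/2n$. Along a path in
$\SU(n)$, the trace of the principal logarithm of $W^*U$ can change only when an
eigenvalue reaches $-1$. So the other values occur only at distance at least $1$
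from $B$. By \eqref{herbst} the mean distance to $B$ is at most
$\sqrt{2\log(2n)/\kappa}\le1/2$, and the distance is at least $1$ with
probability at most $e^{-\kappa/8}\le e^{-n}$. Thus $\nu(B)\ge1-2e^{-n}$.

The matrix $e^{i\vartheta}W$ lies in $\SU(n)$. We translate $\nu$ on the left by
its inverse. Then (ii) holds, and $\nu(B_0)\ge1-2e^{-n}$ for
$B_0=\{e^{i\eps X}:X\in\mathfrak h,\ \|X\|\le64\}$. The function
$\phi=(1-\operatorname{dist}(\cdot,B_0)/\eps)_+$ is compactly supported in $\cO$.
Put $1-q=\int\phi^2d\nu$ and $\tilde\nu=\phi^2\nu/(1-q)$. By \eqref{ground},
$J(\tilde\nu)\ge D_n(\rho)-I(\tilde\nu,\nu)/2\kappa$, and
$I(\tilde\nu,\nu)=O(e^{-n})$.
\end{proof}

We now define the measure with which $\tilde\nu$ is compared. Let $x_j$ be the
eigenvalues of $X$. In the coordinate $X$, the Haar measure on $\cO$ has density
proportional to $\exp(-\sum_{j,k}\ell(x_j-x_k))$, where
$$
\ell(z):=-\log\frac{\sin(\eps z/2)}{\eps z/2}.
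$$
On $[-200,200]$ we have $0\le\ell''\le\eps^2$. Extend $\ell$, and the function $V$
of Proposition \ref{P-EL}, to $C^2$ functions on $\bR$ with
$0\le\ell''\le\eps^2$ and $|V''-1|\le\eps$. Let $\gamma_*\in\cM(\mathfrak h)$
have density proportional to $e^{-\Psi}$, where
$$
\Psi:=n\Tr V(X)+\Tr\ell(X\otimes1-1\otimes X).
$$
We have $|X\otimes1-1\otimes X|^2=2n|X|^2$ on $\mathfrak h$. By the convexity of
trace functions, in the coordinate $Y$,
\begin{equation}\label{hess}
1-2\eps\le\operatorname{Hess}\Psi\le1+2\eps.
\end{equation}
On $\cO$ we have $\gamma_*=e^{g_*}dU$ with $g_*=-n\Tr V(X)-\log Z_n$ for some
constant $Z_n$. Put
$$
\sS:=S(\tilde\nu,\gamma_*),\qquad\sI:=I(\tilde\nu,e^{g_*}dU)/\kappa.
$$
The map $Y\mapsto U=e^{iY/\sqrt\kappa}$ is $\kappa^{-1/2}$-Lipschitz. Hence the
Euclidean Fisher information of $\tilde\nu$ relative to $\gamma_*$, in the
coordinate $Y$, is at most $\sI$.

\begin{lemma}\label{L-cal}
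One has
$$
\int\cH g_*\,d\tilde\nu\le
n^2\Bigl(-\Sigma(\mu_\rho)-\frac{F(\mu_\rho)}{2\rho}\Bigr)+4\eps\,\sS+o(n^2).
$$
\end{lemma}

\begin{proof}
Put $E_*=E_V(\mu_\rho)$. We first show that
\begin{equation}\label{Zn}
\log Z_n\ge-n^2E_*-o(n^2).
\end{equation}
Since $\gamma_*(\cO)\le1$, we have $Z_n\ge\int_\cO e^{-n\Tr V(X)}dU$. Express this
integral by \eqref{weyl}, and substitute $x_j=y_j-\bar y$, where $y\in[-8,8]^n$
has average $\bar y$. As $dy=n\,dx_1\cdots dx_{n-1}\,d\bar y$, we obtain
$$
Z_n\ge e^{-O(n\log n)}\int_{[-8,8]^n}
\prod_{j<k}|e^{i\eps y_j}-e^{i\eps y_k}|^2\,e^{-n\sum_jV(y_j-\bar y)}\,dy.
$$
Apply Jensen's inequality with respect to $\mu_\rho^{\otimes n}$. Since
$\mu_\rho$ has a bounded density and mean zero, \eqref{Zn} follows.

Next let $\phi(\mu)=-\int V\,d\mu+\frac14d_2(\mu,\mu_\rho)^2$. This is continuous
on the closed subset $\cM([-100,100])$ of $\cM(\bT)$, and $\phi+\Sigma\le-E_*$
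there by Proposition \ref{P-EL}\,(ii). The large deviation upper bound and
Varadhan's lemma give
$\log\int_\cO e^{n^2\phi(\mu_U)}dU\le-n^2E_*+o(n^2)$. By the entropy inequality,
$$
n^2\int\phi(\mu_U)\,d\tilde\nu\le S(\tilde\nu)-n^2E_*+o(n^2).
$$
Inserting $S(\tilde\nu)=\sS+\int g_*\,d\tilde\nu$ and \eqref{Zn}, we find
\begin{equation}\label{spec}
n^2\int d_2(\mu_U,\mu_\rho)^2\,d\tilde\nu\le4\sS+o(n^2).
\end{equation}

Finally, \eqref{radial} with $Q(\theta)=V(\theta/\eps)$ gives
$\cH g_*\le-\log Z_n+n^2\mathcal A(\mu_U)+2$ on $\cO$, where
$$
\mathcal A(\mu):=\int\bigl(\tfrac12V'^2-V\bigr)\,d\mu-\iint(1+K)\,d\mu^{\otimes2}.
$$
By Proposition \ref{P-EL}\,(iii) the linear term in the expansion of $\mathcal A$
at $\mu_\rho$ vanishes. So (i) gives
$\mathcal A(\mu)\le\mathcal A(\mu_\rho)+\eps\,d_2(\mu,\mu_\rho)^2$, and (iv) gives
$E_*+\mathcal A(\mu_\rho)=-\Sigma(\mu_\rho)-F(\mu_\rho)/2\rho$. The lemma follows
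from \eqref{Zn} and \eqref{spec}.
\end{proof}

The bound \eqref{hess} by itself yields $\sS\le\sI/(2-4\eps)$, which just fails to
be enough. The LSI satisfied by the maximizer and the centering improve it by a
fixed factor.

\begin{lemma}\label{L-imp}
One has $\sS\le\frac25\,\sI+O(1)$.
\end{lemma}

\begin{proof}
We work in the coordinate $Y$. Let $T$ be the Brenier map from $\gamma_*$ to the
standard Gaussian measure $\gamma$ on $\mathfrak h$. Theorem \ref{T-Ca}, applied
to $T$ and to $T^{-1}$, shows that the symmetric matrix $DT$ lies between
$\sqrt{1-2\eps}$ and $\sqrt{1+2\eps}$. So $T-\mathrm{id}$ is $2\eps$-Lipschitz,
and $\alpha:=T_*\tilde\nu$ satisfies
\begin{equation}\label{alpha}
S(\alpha,\gamma)=\sS,\qquad I(\alpha,\gamma)\le\sI/(1-2\eps).
\end{equation}

We estimate the mean of $\alpha$. Let
$\varsigma(x)=\eps^{-1}\sin(\eps x+\vartheta)$ on $[-100,100]$, continued with
slope $1$ outside. Then $|\varsigma'-1|=O(\eps^2)\le\eps$. Put
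$\sigma(Y)=\sqrt n\,\varsigma(X)^0$. The map $T-\sigma$ is $3\eps$-Lipschitz. Its
$\gamma_*$-mean is zero, because $\gamma$ is centered and $\gamma_*$ is
conjugation invariant. On $\cO$ we have
$\sigma=\sqrt\kappa\,(\Im e^{i\vartheta}U)^0$, so Lemma \ref{L-loc}\,(ii) gives
$\int\sigma\,d\tilde\nu=o(1)$. As $\gamma_*$ satisfies $\mathrm{LSI}(1/2)$,
\eqref{herbst} yields
\begin{equation}\label{mean}
\Bigl|\int Y\,d\alpha\Bigr|=\Bigl|\int T\,d\tilde\nu\Bigr|
\le6\eps\sqrt\sS+o(1).
\end{equation}

The cutoff may have destroyed the Poincar\'e inequality, so we return to $\nu$.
The map $\Pi(U):=\sqrt\kappa\,(\arcsin\Im U)^0$ is
$\frac\pi2\sqrt\kappa$-Lipschitz on all of $\SU(n)$, and it equals $Y$ on $\cO$.
By Lemma \ref{L-loc}\,(i), $\beta:=(T\circ\Pi)_*\nu$ satisfies the Poincar\'e
inequality of Theorem \ref{T-FIL}, since $\frac{\pi^2}4(1+2\eps)\le3$. Moreover
$\beta=(1-q)\alpha+q\alpha'$ for a probability measure $\alpha'$. These measures
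are supported in a ball of radius $O(n)$, because $|\Pi|=O(n)$ and
$|T(0)|\le2\int|Y|\,d\gamma_*=O(n)$.

Let a subscript $t$ denote evolution by the Ornstein--Uhlenbeck semigroup for time
$t=1/100$. This preserves the Poincar\'e inequality just stated, and it increases
neither the norm of the mean nor the Fisher information. Convexity of $I$ and the
bound on the support give $I(\alpha'_t,\gamma)=O(n^2)$, and hence
$$
I(\beta_t,\gamma)\le I(\alpha,\gamma)+o(1).
$$
We also have the elementary bounds
$$
(1-q)S(\alpha_t,\gamma)\le S(\beta_t,\gamma)+\log2,\qquad
S(\alpha,\gamma)\le S(\alpha_t,\gamma)+tI(\alpha,\gamma).
$$
Theorem \ref{T-FIL} for $\beta_t$, together with \eqref{mean}, now gives
$$
(1-q)\,\sS\le0.35\,I(\alpha,\gamma)+36\eps^2\,\sS+O(1).
$$
By \eqref{alpha} this proves the lemma when $\eps$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-LSI}]
Apply \eqref{ground} to $\tilde\nu$ and $g_*$. The three lemmas give
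\begin{align*}
D_n(\rho)&\le\sS-\tfrac12\sI+\int\cH g_*\,d\tilde\nu+o(1)\\
&\le n^2\Bigl(-\Sigma(\mu_\rho)-\frac{F(\mu_\rho)}{2\rho}\Bigr)
-\bigl(\tfrac14-4\eps\bigr)\sS+o(n^2).
\end{align*}
The first term on the right is at most $n^2D(\rho)$, and $\sS\ge0$. Proposition
\ref{P-easy} supplies the reverse inequality.
\end{proof}

The proof also shows that $\sS=o(n^2)$. So, after a translation and the removal
of an exponentially small mass, a maximizer is within relative entropy $o(n^2)$
of a conjugation invariant measure. By \eqref{spec} its empirical eigenvalue
distribution then converges to $\mu_\rho$.

\begin{proof}[Proof of Theorem \ref{T-iso}]
Put $s_1=-\Sigma(\mu_{\rho_1})$. By Proposition \ref{P-EL}\,(v), each $s\ge s_1$
equals $-\Sigma(\mu_\rho)$ for some $\rho\ge\rho_1$. Let $|A_n|=v_n$, and let
$\nu_n$ be given by Lemma \ref{L-down}. By Theorem \ref{T-LSI},
\begin{align*}
(1+\eta)^2\Bigl(\frac{\Per(A_n)}{v_n}\Bigr)^2\ge I(\nu_n)
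&\ge2\rho n\bigl(S(\nu_n)-D_n(\rho)\bigr)\\
&\ge n^3\bigl(2\rho(s-D(\rho))-o(1)\bigr).
\end{align*}
Here $2\rho(s-D(\rho))=F(\mu_\rho)\ge\Theta(s)$. Let $\eta\to0$ and combine with
Proposition \ref{P-easy}.
\end{proof}

\section{Isoperimetry for larger sets}

When $s$ is small, nearly optimal sets are not confined to a coordinate chart, and
a different method is required. With \S6.3 in view we treat products of groups.

\begin{thm}\label{T-gauss}
Let $A\subset\SU(n)^k$ have measure $v\in(0,1/2]$. Then
$$
\Per(A)\ge(1-C\delta)\sqrt n\,\cG(v),\qquad
\delta:=\Bigl(\frac kn+\frac{\log(1/v)}{n^2}\Bigr)^{1/7}.
$$
\end{thm}

We use the tensorization argument of \cite{Bo,BM} in the following form.

\begin{lemma}\label{L-mart}
Let $M_0,\dots,M_N$ be a $[0,1]$-valued martingale for a filtration $(\cF_j)$, with
$M_0$ constant. Let $y_j\ge0$ be bounded random variables such that
\begin{equation}\label{step}
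\cG(M_{j-1})\le
\bE\Bigl[\sqrt{\cG(M_j)^2+\bE[y_j\,|\,\cF_j]^2}\ \Big|\ \cF_{j-1}\Bigr].
\end{equation}
Then $\cG(M_0)\le\bE\sqrt{\cG(M_N)^2+\sum_jy_j^2}$.
\end{lemma}

\begin{proof}
By \eqref{step} and Jensen's inequality for the Euclidean norm,
$(\cG(M_j)^2+\sum_{i\le j}\bE[y_i|\cF_j]^2)^{1/2}$ is a submartingale. Apply
Jensen's inequality once more at $j=N$.
\end{proof}

The main step is Bobkov's inequality with the constant $n$ and a weight. The weight
depends on the function, but it is close to $1$ outside a set of measure
exponentially small in $n^2$.

\begin{prop}\label{P-bob}
Let $0<\delta\le1/4$ and $n\ge\delta^{-2}$. For every smooth
$f:\SU(n)^k\to[0,1]$ there is a bounded Borel function $Z\ge0$ such that
\begin{gather}
\cG\Bigl(\int f\Bigr)\le
\int\sqrt{\cG(f)^2+\frac{1+C\delta+CZ/\delta}n\,|\nabla f|^2},\label{wb}\\
\int\exp\bigl(\delta n^2Z^2/4\bigr)\le e^{k\delta n}.\label{Zexp}
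\end{gather}
\end{prop}

\begin{proof}
Assume first that $k=1$. Let $U$ be Haar distributed, and define
$\xi=\xi(U)\in\su(n)$ by $\langle\xi,X\rangle=\frac d{dt}f(Ue^{tX})|_{t=0}$. Put
$m_j=n-j$ and $N=n-\lceil\delta n\rceil$.

\smallskip\noindent\emph{Step 1: revealing the columns.}
Let $c_0,\dots,c_N\in\{0,1\}$ be independent of each other and of $U$, each equal
to $1$ with probability $\delta$. We construct orthonormal vectors
$e_1,\dots,e_{N+1}$ recursively. Let $E_j=\{e_1,\dots,e_j\}^\perp\subset\bC^n$,
with projection $P_j$. Let $\cF_j$ be generated by $c_{i-1},e_i,Ue_i$ for
$i\le j$. For $j\ge1$ put $\zeta_j=P_j\xi e_j$, and let $a_j\in E_j$ and
$b_j\in UE_j$ be the unit vectors in the directions of
$$
A_j:=\bE[\zeta_j\,|\,\cF_j]\qquad\text{and}\qquad B_j:=\bE[U\zeta_j\,|\,\cF_j].
$$
When one of these vanishes, and for $a_0$, we use a fixed measurable choice of a
unit vector in the subspace. If $c_j=1$ we set $e_{j+1}=a_j$. If $c_j=0$ we choose
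$e_{j+1}$ uniformly on the unit sphere of $E_j$, using fresh randomness.

By induction, given $\cF_j$, the matrix $U$ is uniform on a coset of $\SU(E_j)$.
Let $\xi_j$ be the projection of $\xi$ on $\su(E_j)$, and put
$$
M_j:=\bE[f(U)\,|\,\cF_j],\qquad\eta_j:=\langle Ua_j,b_j\rangle.
$$
The orthogonal complement of $\su(E_j)$ in $\su(E_{j-1})$ is spanned by the matrices
$ze_j^*-e_jz^*$ with $z\in E_j$, together with $Y_j=i(e_je_j^*-P_j/m_j)$. Note that
$\langle\xi,ze_j^*-e_jz^*\rangle=2\langle\zeta_j,z\rangle$ and $|Y_j|^2\le2$. With
$\omega_j=|\langle\xi,Y_j\rangle|/|Y_j|$ we get
\begin{equation}\label{rj}
r_j:=|\xi_{j-1}|^2-|\xi_j|^2=2|\zeta_j|^2+\omega_j^2\le2|\xi_{j-1}e_j|^2.
\end{equation}

\smallskip\noindent\emph{Step 2: one column.}
We claim that \eqref{step} holds for $1\le j\le N$ with
\begin{equation}\label{yj}
2m_jy_j^2=\begin{cases}2r_j&\text{if $c_{j-1}=1$},\\
r_j(1+|\eta_j|)+\omega_j^2&\text{if $c_{j-1}=0$}.\end{cases}
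\end{equation}
Condition on $\cF_{j-1}$. For unit vectors $e\in E_{j-1}$ and $x\in UE_{j-1}$, let
$h(e,x)$ be the average of $f$ over the matrices of the coset that send $e$ to $x$.
This is a smooth function on a product of two spheres of Ricci curvature $2m_j$.
Its average in either variable is $M_{j-1}$, and $M_j=h(e_j,Ue_j)$.

Right multiplication of $U$ moves $e$, and left multiplication moves $x$. It follows
that at $(e_j,Ue_j)$ the component of $\nabla_eh$ in $E_j$ is $-2A_j$, and that of
$\nabla_xh$ in $UE_j$ is $2B_j$. The remaining components, along $ie$ and $ix$, have
modulus $|\bE[\langle\xi,Y_j\rangle|\cF_j]|\le\sqrt2\,\bE[\omega_j|\cF_j]$. In
particular $|\nabla_xh|\le\bE[\sqrt{2r_j}\,|\,\cF_j]$. So \eqref{bobkov} in the
variable $x$ settles the case $c_{j-1}=1$.

If $c_{j-1}=0$, then $(e_j,Ue_j)$ is uniform on the product. Apply \eqref{bobkov} in
each variable, integrate in the other, and average the two results. By concavity of
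the square root,
$$
\cG(M_{j-1})\le
\iint\sqrt{\cG(h)^2+\frac{|\nabla_eh|^2+|\nabla_xh|^2}{4m_j}}\ de\,dx.
$$
Write $(|A_j|,|B_j|)=r(\cos t,\sin t)$. Then
$$
r=\bE\bigl[\langle\zeta_j,\,a_j\cos t+U^*b_j\sin t\rangle\,\big|\,\cF_j\bigr]
\le\bE\Bigl[|\zeta_j|\sqrt{1+|\eta_j|}\ \Big|\ \cF_j\Bigr].
$$
Consequently
$$
\frac{|\nabla_eh|^2+|\nabla_xh|^2}2\le2r^2+2\,\bE[\omega_j|\cF_j]^2
\le\bE\Bigl[\sqrt{2|\zeta_j|^2(1+|\eta_j|)+2\omega_j^2}\ \Big|\ \cF_j\Bigr]^2,
$$
and the claim follows from \eqref{rj}.

After $N$ steps we complete the martingale by revealing $U$ itself. By
\eqref{bobkov} on the last coset, this final step satisfies \eqref{step} with
$y_{N+1}^2=2|\xi_N|^2/m_N$. Let $\bE_U$ denote expectation given $U$. By Lemma
\ref{L-mart} and concavity,
\begin{equation}\label{sum}
\cG\Bigl(\int f\Bigr)\le\int\Bigl(\cG(f)^2+\bE_U\sum_{j=1}^{N+1}y_j^2\Bigr)^{1/2}dU.
\end{equation}

\smallskip\noindent\emph{Step 3: summation.}
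Define
$$
Z(U)^2:=\frac1{n^2}\sum_{j=1}^Nm_j\,\bE_U\eta_j^2.
$$
Fix $U$. The estimates below are homogeneous in $\xi(U)$, so we normalize $|\xi|=1$
and put $q_j=\bE_U|\xi_j|^2$. Condition on $U$, $\cF_j$ and $c_j=0$. The adjoint
representation of $\SU(E_j)$ is irreducible. So the mean squared projection of $\xi_j$
on a randomly conjugated subspace is proportional to the dimension of that subspace.
Thus $2|\zeta_{j+1}|^2$ has conditional mean
$$
\frac{2m_j-2}{m_j^2-1}\,|\xi_j|^2=\frac{2|\xi_j|^2}{m_j+1}.
$$
It follows that $q_{j+1}\le q_j\bigl(1-\frac{2(1-\delta)}{m_j+1}\bigr)$. Since
$m_j\ge\delta n$ and $\delta^{-\delta}$ is bounded,
\begin{equation}\label{qj}
q_j\le\Bigl(\frac{m_j+2}{n+2}\Bigr)^{2-2\delta}\le C\,\frac{m_j^2}{n^2}
\qquad(0\le j\le N).
\end{equation}
In particular $\bE_Uy_{N+1}^2\le C\delta/n$. We rewrite \eqref{yj} as
$$
y_j^2=\frac{r_j-(1-c_{j-1})|\zeta_j|^2}{m_j}+\frac{(1-c_{j-1})r_j|\eta_j|}{2m_j}.
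$$
By summation by parts, \eqref{qj} and $1/m_j\le\delta$, the first terms contribute
\begin{align*}
\sum_{j=0}^{N-1}\Bigl(\frac{q_j-q_{j+1}}{m_j-1}-\frac{(1-\delta)q_j}{m_j^2-1}\Bigr)
&\le\frac1n+\sum_{j=0}^{N-1}q_j\Bigl(\frac1{m_j(m_j-1)}-\frac{1-\delta}{m_j^2-1}\Bigr)\\
&\le\frac{1+C\delta}n.
\end{align*}
For $e$ uniform on the unit sphere of $E_j$, the mean of $|\xi_je|^4$ is at most
$3|\xi_j|^4/m_j^2$. By \eqref{rj}, \eqref{qj} and $|\xi_j|\le1$, this gives
$\bE_U[(1-c_{j-1})r_j^2]\le C/n^2$. By the Cauchy--Schwarz inequality the second terms
contribute at most
$$
\frac Cn\sum_{j=1}^N\frac{(\bE_U\eta_j^2)^{1/2}}{m_j}
\le CZ\Bigl(\sum_{j=1}^Nm_j^{-3}\Bigr)^{1/2}\le\frac{CZ}{\delta n}.
$$
Together with \eqref{sum} this proves \eqref{wb}.

\smallskip\noindent\emph{Step 4: the weight.}
Given $\cF_j$, the variable $\eta_j$ is a coordinate of a uniform point of
$S^{2m_j-1}$. Its even moments are at most those of a Gaussian variable of variance
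$1/(2m_j)$. Hence $\bE[e^{m_j\eta_j^2/4}\,|\,\cF_j]\le2$, and
$$
\bE\bigl[e^{c_jm_j\eta_j^2/4}\,\big|\,\cF_j\bigr]\le1+\delta.
$$
When $c_j=1$ the column $Ua_j$ is revealed, so $c_j\eta_j$ is $\cF_{j+1}$-measurable.
We can therefore iterate, and obtain
$\bE\exp(\frac14\sum_{j=1}^Nc_jm_j\eta_j^2)\le e^{\delta n}$. Since $c_j$ is
independent of $(U,\cF_j)$, we have $\bE_U[c_j\eta_j^2]=\delta\,\bE_U\eta_j^2$.
Jensen's inequality given $U$ now yields \eqref{Zexp}.

\smallskip\noindent\emph{Step 5: products.}
For general $k$, apply the result to $\bE[f\,|\,U_1,\dots,U_i]$ as a function of $U_i$.
The construction gives a Borel weight $Z_i(U_1,\dots,U_i)$. Use Lemma \ref{L-mart} with
$y_i^2=n^{-1}(1+C\delta+CZ_i/\delta)|\nabla_if|^2$, and put $Z^2=\sum_iZ_i^2$. Then
\eqref{wb} holds, and \eqref{Zexp} follows by integrating $U_k,\dots,U_1$ in turn.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-gauss}]
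We may assume $\delta\le1/4$, and then $n\ge\delta^{-7}\ge\delta^{-2}$. Let
$\ell=\log(1/v)$, $t=\delta^2/n$ and $f=e^{t\Delta}1_A$. By \eqref{wb} and \eqref{heat},
\begin{align*}
\sqrt n\,\cG(v)
&\le\sqrt n\int\cG(f)+\int\Bigl(1+C\delta+\frac{CZ}\delta\Bigr)|\nabla f|\\
&\le(1+C\delta)\Per(A)+\frac C\delta\int Z|\nabla f|.
\end{align*}
The probability density $f/v$ has entropy at most $\ell$. So the entropy inequality and
\eqref{Zexp} give
$$
\int Z^2f\le\frac{4v(\ell+k\delta n)}{\delta n^2}\le4v\delta^6.
$$
By \eqref{heat} and Jensen's inequality,
$\int|\nabla f|^2/f\le t^{-1}\int f\log(1/f)\le v\ell/t$. The Cauchy--Schwarz
inequality now gives
$$
\int Z|\nabla f|\le2\delta^2v\sqrt{n\ell}\le C\delta^2\sqrt n\,\cG(v),
$$
and the theorem follows.
\end{proof}

\section{Concluding remarks}

\subsection{Where the Gaussian behavior ends}
Let $0<s\le1/8$, and define $a>0$ by $a^2=\sqrt{1+2s}-1$. The function
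\begin{equation}\label{ex}
p(\theta)=1+2a\cos\theta-2a^2\cos2\theta
\end{equation}
is a positive probability density, with $Hp=2a\sin\theta-2a^2\sin2\theta$. For the
corresponding measure, direct computation gives
$$
-\Sigma(\mu)=a^2+\frac{a^4}2=s,\qquad F(\mu)=2a^2<2s.
$$

\begin{cor}\label{C-thr}
{\rm(1)} If $0<s\le1/8$, then every limit point of
$n^{-3/2}e^{sn^2}\cI_n(e^{-sn^2})$ lies between $(1-Cs^{1/7})\sqrt{2s}$ and
$\sqrt{\Theta(s)}$, and $\Theta(s)\le2\sqrt{1+2s}-2<2s$.

{\rm(2)} If $\ell_n\to\infty$ and $\ell_n=o(n^2)$, then
$\cI_n(e^{-\ell_n})\sim\sqrt n\,\cG(e^{-\ell_n})$.
\end{cor}

By (1), the conclusion of (2) is false for $\ell_n=sn^2$, however small $s>0$ is.

\begin{proof}
Part (1) combines Theorem \ref{T-gauss}, Proposition \ref{P-easy} and \eqref{ex}. In (2)
only the upper bound remains. Let $T=\Re\Tr U$, $\Lambda(t)=\log\int e^{tT}dU$ and
$d\nu_t=e^{tT-\Lambda(t)}dU$ for $t\ge0$. We have $\Delta T=-\lambda T$ with
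$\lambda=n-1/n$. Therefore
$$
\lambda\Lambda'(t)=t\int|\nabla T|^2d\nu_t,\qquad
\int|\nabla T|^2dU=\lambda\int T^2dU=\frac\lambda2\quad(n\ge3).
$$
The function $|\nabla T|$ is the norm of the projection of $U^*$ on $\su(n)$, so it is
$1$-Lipschitz and at most $\sqrt n$. Hence $S(\nu_t)\le t\Lambda'(t)\le2t^2$, and
\eqref{herbst} gives $\int|\nabla T|^2d\nu_t=\lambda/2+O(t)$. Thus
$\Lambda'(t)=\frac t2(1+O(t/n))$.

Take $t=2\sqrt{(1+\eta)\ell_n}$ with $\eta>0$ fixed. Chernoff's bound shows that
$T/t\to1/2$ in $\nu_t$-probability. So the logarithm of the density of $\nu_t$ is
$(1+\eta+o(1))\ell_n$ in probability, while $I(\nu_t)\sim2n(1+\eta)\ell_n$. Apply Lemma
\ref{L-up} and let $\eta\to0$.
\end{proof}

\subsection{Optimal constants in the LSI}
For the uniform measure on $\bT$, the free LSI of \cite{HPU} reads $-\Sigma\le F$. The
computation in \cite[\S6.2]{HPU} shows that the constant cannot be less than $1/2$, and
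Popescu \cite[\S1]{Po} conjectured that $-\Sigma\le F/2$. The densities \eqref{ex}
disprove this.

Let $\kappa_n$ be the largest $\kappa$ for which Haar measure on $\SU(n)$ satisfies
$\mathrm{LSI}(\kappa)$; see \cite{R2} for early work on this constant. Theorem
\ref{T-HPU} applied to \eqref{ex} with $s=1/8$ gives $\limsup\kappa_n/n<0.95$, whereas the
spectral gap is $n-1/n$.

\subsection{Free TCI in several variables}
Let $u=(u_1,\dots,u_k)$ be unitaries in a tracial von Neumann algebra, with microstates
free entropy $\chi_u(u)\le0$ \cite[\S6.5]{HP}. Let $W(u)^2$ be the infimum of
$\frac12\sum_i\|u_i-w_i\|_2^2$ over all joint tracial realizations of $u$ and of a free
family $w$ of Haar unitaries. This is the distance of Biane and Voiculescu \cite{BV},
normalized as in \cite{HPU}. Hiai and Ueda \cite{HU} proved that $W(u)^2\le-2\chi_u(u)$.

\begin{cor}
If $s=-\chi_u(u)$ is below an absolute constant, then $W(u)^2\le(1+Cs^{1/7})\,s$. The
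leading constant $1$ is optimal for every $k$.
\end{cor}

\begin{proof}
A Haar distributed element of $\mathrm U(n)$ is a Haar distributed element of $\SU(n)$
times a scalar within $\pi/n$ of $1$. Hence, for $s'>s$ and any prescribed accuracy, the
microstates of $u$ in $\SU(n)^k$ have measure at least $e^{-s'n^2}$ for infinitely many
$n$. Integrate Theorem \ref{T-gauss} along the neighborhoods of this set, using
$(\Phi^{-1})'=1/\cG$ and $|\Phi^{-1}(v)|\le\sqrt{2\log(1/v)}$ for $v\le1/2$. For large such
$n$, the neighborhood of radius $(1+Cs'^{1/7})\sqrt{2s'n}$ has measure at least $1/2$. By
asymptotic freeness it contains a microstate of $w$. A limit point of the joint
distributions of the resulting pairs, as the accuracy improves and $s'\downarrow s$, is the
required realization.

For optimality, let $u_1$ have density $1+2a\cos\theta$, and let the other $u_i$ be Haar
unitaries, all $k$ being free. Then $s=a^2$ by the additivity of $\chi_u$ \cite{HP}. In
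any realization put $d^2=\frac12\|u_1-w_1\|_2^2$ and $z=w_1^*u_1$. Then
$$
a=\Re\tau(u_1-w_1)\le\tau(1-\Re z)+\|\Im w_1\|_2\,\|\Im z\|_2\le d^2+d.
$$
So $W(u)^2\ge(1-O(a))\,s$ as $a\to0$.
\end{proof}

\subsection{The remaining range}
We expect (A) to hold for all $s>0$. Lemma \ref{L-loc}\,(i) is valid for every $\rho$, but
the rest of \S4 needs the maximizer to lie in a small operator norm ball. For fixed $s<s_1$
we have therefore proved only the upper bound of Proposition \ref{P-easy} and, for small
$s$, the lower bound of Corollary \ref{C-thr}.

\end{document}
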